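\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\B{\mathbb{B}}
\def\O{\Omega}
\def\Lm{\Lambda}
\def\ve{\varepsilon}
\def\ox{\bar x}
\def\la{\langle}
\def\ra{\rangle}
\def\emp{\emptyset}
\def\V{\mathcal{V}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\bd{\mathop{\rm bd}\nolimits}
\def\h{\hfill$\square$\medskip}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\begin{document}
\begin{center}
{\bf VOLUME CRITERIA FOR TANGENTIAL AND LOCAL EXTREMALITY\\ OF COUNTABLE SYSTEMS OF SETS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} Extremal principles give necessary conditions for a system of sets to lose its common points under small translations. This paper asks which countable systems actually do so. For reverse convex constraints generated by one convex function, such as complements of balls or of circular cones, we prove by optimal transport that the intersection can be emptied by translations taken from any compact set of larger volume. This yields necessary and sufficient conditions for tangential and local extremality in terms of Lebesgue measure. In particular, it decides tangential extremality for all reverse convex systems in the plane. In $\R^3$ we construct reverse convex cones that have only a ray in common and yet are not extremal.}

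\section{Introduction}

Many optimality conditions and calculus rules of variational analysis come from one geometric situation: several sets have a common point, and small translations can pull them apart. Such systems are called extremal, and extremal principles describe them by means of generalized normals; see \cite{Mor}.

Mordukhovich and Phan \cite{MP1,MP2} carried this approach over to the countable systems that arise in semi-infinite programming. They call a system tangentially extremal if some bounded translations of its tangent cones have no common point. They derive a generalized Euler equation for such systems under the {\em nonoverlapping condition} that the tangent cones meet only at the origin. Extremal principles for arbitrary infinite collections and for measurable families of sets were later obtained in \cite{KL,MPA}. The dual conditions of this theory are necessary for extremality. What they characterize, in their fuzzy form, is the weaker property of approximate stationarity; see \cite{KL} and the recent account in \cite{CKT}.

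This paper addresses the primal question, which does not seem to have been considered: {\em which countable systems are extremal?} For genuinely infinite systems the nonoverlapping condition already implies extremality, so the real issue is how much the cones may overlap. We study it for {\em reverse convex} sets, that is, complements of open convex sets. This class is singled out in \cite[Proposition~3.9]{MP2} in connection with the conical hull intersection property. It turns out that the answer is governed by Lebesgue measure when the constraints are generated by a single convex function, and that without this assumption even one common ray may be too much.

Passing to complements makes extremality a covering problem, and the closest earlier results belong to discrete geometry. The translative covering theorems of Groemer \cite{Gro} and of Makai and Pach \cite{MaPa}, surveyed in \cite[Section~9]{Nas}, allow unrestricted translations and draw on an unlimited supply of volume. Here the translations are small, and there may be no volume to spare. The floodlight theorem of Galperin and Galperin \cite{GG}, extended by Jaume and Rote \cite{JR}, moves the closed cones of a finite complete regular fan to prescribed apices so that they still cover the space. We share with it the idea of assigning translations by maximization. However, our sets are open, infinite in number, and do not cover the space to begin with.

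Section~2 recalls the extremality notions and the transport theorem of Brenier and McCann.

Section~3 introduces coherent systems of sets and proves the main result, the {\em volume principle}: the intersection of a coherent system can be emptied by translations from any compact set of larger volume. A consequence is a sharp bound on the distance to infeasibility.

Section~4 turns this principle into criteria for extremality. They cover coherent systems of cones whose complements have finite total solid angle, all reverse convex systems of cones in the plane, and all systems of complements of Euclidean balls.

Section~5 shows that coherence cannot be replaced by reverse convexity for cones in dimension three or higher.

Throughout, $\N:=\{1,2,\ldots\}$, $\|\cdot\|$ is the Euclidean norm, $\B$ is the closed unit ball, and $|A|$ is the Lebesgue measure of $A\subset\R^n$. For systems $\{\O_i\}_{i\in\N}$ and $\{\Lm_i\}_{i\in\N}$ we write $\O:=\bigcap_i\O_i$ and $\Lm:=\bigcap_i\Lm_i$. Closed cones contain the origin and need not be convex.

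\section{Preliminaries on Extremality and Mass Transport}

The {\em tangent cone} $T(\ox;A)$ to a closed set $A$ at $\ox\in A$ consists of all limits of sequences $(x_k-\ox)/t_k$ with $x_k\in A$ and $t_k\downarrow0$. As in \cite{MP2}, a system $\{\O_i\}_{i\in\N}$ has the {\em conical hull intersection property} (CHIP) at $\ox\in\O$ if $T(\ox;\O)=\bigcap_iT(\ox;\O_i)$. Parts (a) and (b) of the next definition come from \cite{MP1}. Part (c) is the classical notion from \cite{Mor}, stated for countably many sets.

\begin{Definition}\label{ext} {\bf (extremal systems).} Let $\{\O_i\}_{i\in\N}$ be closed sets in $\R^n$, and let $\ox\in\O$.

{\bf (a)} A system of closed cones $\{\Lm_i\}_{i\in\N}$ is {\sc extremal} if $\bigcap_i(\Lm_i-a_i)=\emp$ for some bounded sequence $\{a_i\}\subset\R^n$.

{\bf (b)} The system $\{\O_i\}_{i\in\N}$ is {\sc tangentially extremal} at $\ox$ if $\{T(\ox;\O_i)\}_{i\in\N}$ is extremal.

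{\bf (c)} The system $\{\O_i\}_{i\in\N}$ is {\sc locally extremal} at $\ox$ if there is an open set $O\ni\ox$ such that
\begin{equation}\label{loc}
\mbox{for every }\ve>0\mbox{ there are }a_i\in\ve\B\mbox{ with }\;O\cap\bigcap_{i=1}^\infty(\O_i-a_i)=\emp.
\end{equation}
\end{Definition}

By rescaling, a system of cones is extremal if and only if it satisfies \eqref{loc} with $O=\R^n$. The conic extremal principle \cite[Theorem~4.2]{MP1} provides, for every extremal system with $\Lm=\{0\}$, limiting normals
\begin{equation}\label{euler}
x_i^*\in N(0;\Lm_i),\;\mbox{ not all zero, with }\;\sum_{i=1}^\infty x_i^*=0.
\end{equation}
We mention \eqref{euler} only for comparison and refer to \cite{Mor} for the normal cone $N$. The following observation explains why overlapping cones are the case of interest.

\begin{Proposition}\label{auto} {\bf (automatic extremality of nonoverlapping cones).} Let $\{\Lm_i\}_{i\in\N}$ be closed cones with $\Lm=\{0\}$. If infinitely many of them differ from $\R^n$, or if all of them are reverse convex, then the system is extremal.
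\end{Proposition}
{\bf Proof.} By compactness of the unit sphere, $\bigcap_{i\le m}\Lm_i=\{0\}$ for some $m$. In the first case take $j>m$ and $a_j\notin\Lm_j$. In the second case take any $j$ and $a_j\in U:=\R^n\setminus\Lm_j$, and note that $U-a_j\supset U\cup\{0\}$ because $U$ is a convex cone. In both cases it remains to put $a_i:=0$ for $i\ne j$. \h

The next result is McCann's extension \cite{McC} of Brenier's theorem \cite{Bre}. It requires no moment assumptions.

\begin{Theorem}\label{BM} {\bf (monotone transport).} Let $\mu$ and $\nu$ be Borel probability measures on $\R^n$, with $\mu$ absolutely continuous. Then there is a convex function $\phi\colon\R^n\to\R\cup\{\infty\}$, finite around and differentiable at $\mu$-almost every point, such that $\mu\{x\,|\;\nabla\phi(x)\in A\}=\nu(A)$ for all Borel sets $A\subset\R^n$.
\end{Theorem}

\section{Volume Principle for Coherent Systems of Sets}

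The aim of this section is to show that, for the following class of constraints, a feasible set of small volume can be destroyed by small translations. The name is borrowed from coherent (or regular) polyhedral subdivisions, which are also generated by one convex function.

\begin{Definition}\label{coh} {\bf (coherent systems).} A system $\{\O_i\}_{i\in\N}$ in $\R^n$ is {\sc coherent} if there are a convex function $g\colon\R^n\to\R$, affine functions $\ell_i(x)=\la\xi_i,x\ra-\beta_i$, and numbers $\lambda_i\in\{0,1\}$ such that
\begin{equation}\label{cohe}
\O_i=\big\{x\in\R^n\,\big|\;\ell_i(x)\le\lambda_ig(x)\big\},\quad i\in\N.
\end{equation}
\end{Definition}

The sets \eqref{cohe} are closed and reverse convex. We assume neither smoothness nor strict convexity of $g$, and the coefficients $(\xi_i,\beta_i)$ need not be bounded.

\begin{Example}\label{ex} {\bf (classes of coherent systems).} {\rm Linear inequalities correspond to $\lambda_i=0$ and may be added to any of the systems below.

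{\bf (i)} The constraints $\|x-c_i\|\ge\rho_i$, with arbitrary centers and positive radii, are coherent with $g(x)=\|x\|^2$. Hence every closed set is the intersection of some coherent system.

{\bf (ii)} If $g$ is a norm, the sets $\{x\,|\;\la\xi_i,x\ra\le g(x)\}$ are the complements of open Bishop--Phelps cones. The Euclidean norm gives the complements of open convex circular cones with arbitrary axes and apertures. In particular, {\em every} system of closed reverse convex cones in $\R^2$ is coherent.

{\bf (iii)} A difference-of-convex constraint $f(x)\le g(x)$ becomes a coherent system when $f$ is written as the supremum of countably many affine functions.}
\end{Example}

The next lemma is the key step. The comparison of measures in its proof is modeled on the comparison principle for the Monge--Amp\`ere equation; cf.\ \cite[Chapter~1]{Gut}.

\begin{Lemma}\label{avoid} {\bf (maximizers avoiding a set of small volume).} Let $g\colon\R^n\to\R$ be convex, let $L\subset\R^n$ be compact, and let $E\subset\R^n$ be measurable with $|E|<|L|$. Then there is a lower semicontinuous function $\psi\colon L\to\R\cup\{\infty\}$, $\psi\not\equiv\infty$, such that for every $y\in\R^n$ the function $a\mapsto g(y+a)-\psi(a)$ attains its maximum over $L$ at some point $z$ with $y+z\notin E$.
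\end{Lemma}
{\bf Proof.} Take an open set $W\supset E$ with $0<|W|<|L|$. Since $g$ is differentiable almost everywhere, the formulas
\[
\mu(A):=\frac{|A\cap L|}{|L|},\qquad\nu(A):=\frac{|\{x\in W\,|\;\nabla g(x)\in A\}|}{|W|}
\]
define Borel probability measures. Let $\phi$ be given by Theorem~\ref{BM}. Let $L_0\subset L$ be the set of points in the support of $\mu$ around which $\phi$ is finite and at which it is differentiable. Then $|L\setminus L_0|=0$.

Define $\psi$ as the largest lower semicontinuous function on $L$ with $\psi\le\phi$ on $L_0$. It is bounded below, since $\phi$ has an affine minorant. Fix $y\in\R^n$ and put
\[
m:=\sup_{a\in L_0}\big[g(y+a)-\phi(a)\big]\in\R.
\]
The continuous function $g(y+\cdot)-m$ does not exceed $\phi$ on $L_0$, so it does not exceed $\psi$ on $L$. Therefore $m$ is also the maximum over $L$ of the upper semicontinuous function $g(y+\cdot)-\psi$.

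Suppose that this maximum is not attained on the compact set $\{a\in L\,|\;y+a\notin W\}$. Then $g(y+\cdot)-\psi\le m-\delta$ on that set for some $\delta>0$. Put
\[
G(a):=g(y+a)-m+\delta,\qquad D:=\big\{a\in L_0\,\big|\;G(a)>\phi(a)\big\}.
\]
The choice of $\delta$ gives $y+D\subset W$, and the definition of $m$ gives $D\ne\emp$. Each point of $D$ belongs to the support of $\mu$ and has a neighborhood on which $G>\phi$. Hence $|D|>0$.

Now consider the set of slopes
\[
A:=\Big\{\xi\in\R^n\,\Big|\;\sup_{b\in\R^n}\big[\la\xi,b\ra-G(b)\big]<\sup_{b\in L_0}\big[\la\xi,b\ra-\phi(b)\big]\Big\}.
\]
It is Borel, because both suprema are lower semicontinuous in $\xi$. We estimate $\nu(A)$ in two ways.

Let $a\in L_0$ and $\xi=\nabla\phi(a)\in A$. By convexity of $\phi$, the right-hand supremum is attained at $a$. Thus $\la\xi,a\ra-G(a)<\la\xi,a\ra-\phi(a)$, that is, $a\in D$. Since $\nabla\phi$ carries $\mu$ to $\nu$, we get $\nu(A)\le|D|/|L|$.

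Next let $a\in D$ be such that $\xi=\nabla g(y+a)$ exists. By convexity of $G$, the left-hand supremum equals $\la\xi,a\ra-G(a)$, which is less than $\la\xi,a\ra-\phi(a)$. Thus $\xi\in A$. Since $y+D\subset W$, we get $\nu(A)\ge|D|/|W|$.

These estimates contradict $|D|>0$ and $|W|<|L|$. So some maximizer $z$ satisfies $y+z\notin W$, and hence $y+z\notin E$. \h

We can now establish the main result. The auxiliary set $X$ in it serves for localization.

\begin{Theorem}\label{vol} {\bf (volume principle).} Let $\{\O_i\}_{i\in\N}$ be a coherent system in $\R^n$, and let $L\subset\R^n$ be compact. If $|\O|<|L|$, then there are $a_i\in L$ such that
\[
\bigcap_{i=1}^\infty(\O_i-a_i)=\emp.
\]
More generally, if $X\subset\R^n$ is closed and $|\O\cap(X+L)|<|L|$, then there are $a_i\in L$ such that $X\cap\bigcap_i(\O_i-a_i)=\emp$.
\end{Theorem}
{\bf Proof.} It suffices to prove the second assertion. Take the representation \eqref{cohe}, and let $\psi$ be given by Lemma~\ref{avoid} for $E:=\O\cap(X+L)$. Choose $a_i\in L$ to maximize $\la\xi_i,\cdot\ra-\psi$ over $L$ if $\lambda_i=1$, and to maximize $\la\xi_i,\cdot\ra$ over $L$ if $\lambda_i=0$.

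Fix $y\in X$, and let $z\in L$ be the maximizer from the lemma. Since $y+z\in(X+L)\setminus E$, there is $i\in\N$ with $\ell_i(y+z)>\lambda_ig(y+z)$. If $\lambda_i=0$, then $\ell_i(y+a_i)\ge\ell_i(y+z)>0$. If $\lambda_i=1$, then $\psi(a_i)$ and $\psi(z)$ are finite, and the maximality of $a_i$ and of $z$ gives
\[
\ell_i(y+a_i)-\psi(a_i)\ge\ell_i(y+z)-\psi(z)>g(y+z)-\psi(z)\ge g(y+a_i)-\psi(a_i).
\]
In both cases $y+a_i\notin\O_i$, as required. \h

The proof works for any index set, finite or infinite. The strict inequality $|\O|<|L|$ cannot be relaxed for any nonempty compact set $L$. Indeed, Example~\ref{ex}(i) gives a coherent system with $\O=L$, and then $0\in\bigcap_i(\O_i-a_i)$ for all $a_i\in L$.

\begin{Corollary}\label{radius} {\bf (distance to infeasibility).} Every coherent system satisfies
\[
\inf\Big\{\sup_{i\in\N}\|a_i\|\;\Big|\;\bigcap_{i=1}^\infty(\O_i-a_i)=\emp\Big\}\le\Big(\frac{|\O|}{|\B|}\Big)^{1/n},
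\]
with equality whenever $\O$ is a ball.
\end{Corollary}
{\bf Proof.} Apply Theorem~\ref{vol} with $L=\rho\B$, where $\rho$ exceeds the right-hand side. If $\O=x+r\B$, then $x\in\O_i-a_i$ whenever $\|a_i\|\le r$, which gives the opposite inequality. \h

For instance, a family of pairwise disjoint open balls that fills $\R^n$ up to a null set can be made to cover {\em every} point of $\R^n$ by uniformly and arbitrarily small translations.

\section{Applications to Tangential and Local Extremality}

We begin with a necessary condition valid for arbitrary closed sets. It says that small translations can remove positive volume from $\O$ only where the complements have infinite total volume.

\begin{Definition}\label{div} {\bf (divergence set).} The {\sc divergence set} $Z$ of a system of closed sets $\{\O_i\}_{i\in\N}$ is the closed set of all $x\in\R^n$ such that
\[
\sum_{i=1}^\infty\big|(x+r\B)\setminus\O_i\big|=\infty\;\mbox{ for every }\;r>0.
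\]
\end{Definition}

\begin{Proposition}\label{nec} {\bf (necessary volume condition).} If closed sets $\{\O_i\}_{i\in\N}$ satisfy \eqref{loc} for an open set $O$, then $|(O\cap\O)\setminus Z|=0$.
\end{Proposition}
{\bf Proof.} Given $x\in O\setminus Z$, choose $r>0$ so that $x+r\B\subset O$ and the sets $A_i:=(x+2r\B)\setminus\O_i$ satisfy $\sum_i|A_i|<\infty$. Put $F:=\O\cap(x+r\B)$. For $\ve<r$ and $a_i$ from \eqref{loc} we have $F\subset\bigcup_i(A_i-a_i)$, while $F\cap A_i=\emp$ for all $i$. Hence
\[
|F|\le\sum_{i=1}^\infty\;\sup_{\|a\|\le\ve}\big|(A_i-a)\setminus A_i\big|.
\]
The $i$th term is at most $|A_i|$, and it tends to zero as $\ve\downarrow0$ by continuity of translations in $L^1$. Dominated convergence gives $|F|=0$. Countably many such balls cover $O\setminus Z$. \h

Combining this with the volume principle gives the first criterion.

\begin{Theorem}\label{tan} {\bf (volume criterion for tangential extremality).} Let $\{\O_i\}_{i\in\N}$ be closed sets in $\R^n$, let $\ox\in\O$, and let $\Lm_i:=T(\ox;\O_i)$. Assume that $\{\O_i\}_{i\in\N}$ or $\{\Lm_i\}_{i\in\N}$ is coherent.

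{\bf (i)} If $|\Lm|=0$, then $\{\O_i\}_{i\in\N}$ is tangentially extremal at $\ox$.

{\bf (ii)} The converse holds provided that
\begin{equation}\label{sum}
\sum_{i=1}^\infty|\B\setminus\Lm_i|<\infty,
\end{equation}
in particular when the complements of the cones $\Lm_i$ are pairwise disjoint.

\noindent Thus, under the CHIP and \eqref{sum}, tangential extremality is equivalent to $|T(\ox;\O)|=0$.
\end{Theorem}
{\bf Proof.} We first check that coherence passes to tangent cones. Let $\O_i$ be given by \eqref{cohe}. If $\ell_i(\ox)<\lambda_ig(\ox)$, then $\Lm_i=\R^n$, which is described by the trivial linear inequality. If $\ell_i(\ox)=\lambda_ig(\ox)$, then
\[
\Lm_i=\big\{v\in\R^n\,\big|\;\la\xi_i,v\ra\le\lambda_ig'(\ox;v)\big\}.
\]
Here ``$\subset$'' follows from the local Lipschitz continuity of $g$, and ``$\supset$'' follows from $g(\ox+tv)\ge g(\ox)+tg'(\ox;v)$ for $t\ge0$. The directional derivative $g'(\ox;\cdot)$ is finite and convex, so $\{\Lm_i\}_{i\in\N}$ is coherent.

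Now (i) follows from Theorem~\ref{vol} with $L=\B$. Condition \eqref{sum} implies by homogeneity that the divergence set of $\{\Lm_i\}_{i\in\N}$ is empty. So (ii) follows from Proposition~\ref{nec} with $O=\R^n$. \h

The next example shows that neither the topology of $\Lm$ nor the validity of the Euler equation can replace volume in this criterion.

\begin{Example}\label{cantor} {\bf (cones over Cantor sets).} {\rm Let $C$ be a Cantor subset of the unit circle whose complementary arcs $(\alpha_i,\beta_i)$ are shorter than $\pi$. Let $\Lm_i\subset\R^2$ be the complement of the open sector over the $i$th arc. Then $\Lm$ is the cone over $C$, and by Theorem~\ref{tan} the system is extremal if and only if $C$ has length zero.

On the other hand, \eqref{euler} always holds. Choose three arcs with $\alpha_1<\beta_2<\alpha_3<\alpha_1+\pi$. The unit vectors with polar angles $\alpha_1+\pi/2$, $\beta_2-\pi/2$, $\alpha_3+\pi/2$ are limiting normals to $\Lm_1,\Lm_2,\Lm_3$, respectively, and they are positively dependent.}
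\end{Example}

In the plane we can dispense with \eqref{sum} and obtain a complete answer for reverse convex sets. The stacking of sectors in the proof adapts the classical argument for covering by strips, which goes back to Erd\H{o}s and Straus; cf.\ \cite{MaPa}.

\begin{Theorem}\label{plane} {\bf (tangential extremality of reverse convex systems in the plane).} Let $\{\O_i\}_{i\in\N}$ be reverse convex sets in $\R^2$, let $\ox\in\O$, and let $Z$ be the divergence set of the cones $\Lm_i:=T(\ox;\O_i)$. Then the system is tangentially extremal at $\ox$ if and only if $|\Lm\setminus Z|=0$.
\end{Theorem}
{\bf Proof.} Necessity follows from Proposition~\ref{nec}. For sufficiency, put $U_i:=\R^2\setminus\Lm_i$. This set is empty if $\ox$ is interior to $\O_i$, and otherwise it is the open convex cone $\{t(u-\ox)\,|\;t>0,\;u\notin\O_i\}$. Hence $\{\Lm_i\}_{i\in\N}$ is coherent by Example~\ref{ex}(ii).

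We claim that for every $z\in Z\setminus\{0\}$ and every finite set $F_0\subset\N$ there are disjoint finite sets $F,F'\subset\N\setminus F_0$ and vectors $a_i\in6\B$, $i\in F$, such that
\begin{equation}\label{claim}
\bigcup_{i\in F}U_i\subset\bigcup_{i\in F'}U_i\quad\mbox{and}\quad z+2\B\subset\bigcup_{i\in F}(U_i-a_i).
\end{equation}
After a rotation, $z=(R,0)$ with $R>0$. Put $\delta:=1/(R+6)$. The cone $U_i$ meets the segment $\{1\}\times(-\delta,\delta)$ in a possibly empty interval $\{1\}\times(\alpha_i,\alpha_i+\theta_i)$, where $0\le\theta_i\le2\delta<1$. Since $z\in Z$, we have $\sum_i\theta_i=\infty$.

Take a finite set $F''\subset\N\setminus F_0$ of indices with $\theta_i>0$ and $\sum_{F''}\theta_i>8$. Let $F'\subset F''$ be a minimal subset with the same union of the sectors $U_i$. Among three convex sectors with a common ray, one is contained in the union of the other two. So no point lies in three sectors indexed by $F'$, and $\sum_{F'}\theta_i\le4\delta<1$. We may therefore choose $F\subset F''\setminus F'$ with $7<\sum_F\theta_i\le8$. This gives the first inclusion in \eqref{claim}.

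Relabel $F$ as $\{1,\ldots,m\}$ with $\alpha_1\ge\cdots\ge\alpha_m$, and put
\[
b_j:=-4+\theta_1+\cdots+\theta_{j-1},\qquad a_j:=(4,-b_j)\in6\B.
\]
A point of $z+2\B$ has the form $(s-4,h)$ with $1<s\le1/\delta$ and $-2\le h\le2$. It belongs to $U_j-a_j$ whenever
\[
h\in I_j:=(b_j+s\alpha_j,\;b_j+s\alpha_j+s\theta_j).
\]
The left endpoint of $I_1$ is at most $-3$, and the right endpoint of $I_m$ exceeds $2$. The left endpoint of $I_{j+1}$ is smaller than the right endpoint of $I_j$, because $s>1$ and $\alpha_{j+1}\le\alpha_j$. Thus the first interval whose right endpoint exceeds $h$ contains $h$. This proves the claim.

Apply the claim successively to the points of a sequence dense in $Z\setminus\{0\}$, each time taking for $F_0$ the union of all the previous sets $F$ and $F'$. Let $J$ be the union of the sets $F$ so obtained. The translates $U_i-a_i$, $i\in J$, cover the complement of
\[
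X:=\big\{x\in\R^2\,\big|\;\dist(x;Z\setminus\{0\})\ge2\big\}.
\]
If $Z\setminus\{0\}$ is empty, we take $J=\emp$ and $X=\R^2$. The first inclusion in \eqref{claim} gives $\bigcap_{i\notin J}\Lm_i=\Lm$, and $|\Lm\cap(X+\B)|=0$ by assumption. Theorem~\ref{vol} now provides $a_i\in\B$, $i\notin J$, for which the sets $U_i-a_i$ cover $X$. \h

For complements of balls, coherence is preserved when the sets are translated independently. This yields a criterion for local extremality in every dimension, again without summability. The random step in the proof is a local form of the known fact that bounded families of infinite total volume can be translated to cover almost all of the space; see \cite[Section~9]{Nas}.

\begin{Theorem}\label{balls} {\bf (local extremality of complements of balls).} Let each $\O_i\subset\R^n$ be a closed half-space or the complement of an open Euclidean ball, and let $Z$ be the divergence set of $\{\O_i\}_{i\in\N}$. Then the system is locally extremal at $\ox\in\O$ if and only if $\O\setminus Z$ has measure zero in some neighborhood of $\ox$.
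\end{Theorem}
{\bf Proof.} Necessity is Proposition~\ref{nec}. Conversely, let $|(Q\cap\O)\setminus Z|=0$ for $Q:=\ox+2r\B$ with $r>0$, and fix $\ve\in(0,r)$. Choose $m\in\N$ with
\[
\Big|\Big(Q\cap\bigcap_{i=1}^m\O_i\Big)\setminus Z\Big|<|\ve\B|.
\]
Put $b_i:=0$ for $i\le m$, and let $b_i$ for $i>m$ be independent and uniformly distributed in $\ve\B$. For $z\in Z$ and $i>m$, the event $z+b_i\notin\O_i$ has probability $|(z+\ve\B)\setminus\O_i|/|\ve\B|$. These probabilities have infinite sum, so almost surely one of the events occurs. By Fubini's theorem we can fix the vectors $b_i$ so that $Z\cap\bigcap_i(\O_i-b_i)$ is a null set.

Then $|Q\cap\bigcap_i(\O_i-b_i)|<|\ve\B|$, and $\{\O_i-b_i\}_{i\in\N}$ is coherent by Example~\ref{ex}(i). Theorem~\ref{vol} with $X=\ox+r\B$ and $L=\ve\B$ gives $c_i\in\ve\B$ such that $X\cap\bigcap_i(\O_i-b_i-c_i)=\emp$. Since $\|b_i+c_i\|\le2\ve$, the system is locally extremal. \h

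\section{Nonextremal Reverse Convex Systems in Higher Dimensions}

Proposition~\ref{auto} and Theorem~\ref{plane} suggest that $|\Lm|=0$ might imply extremality for all reverse convex cones. In this section we show that in $\R^3$ the implication fails even when $\Lm$ is a single ray. The construction encodes a rigid bar framework in a covering; a different link between frameworks and subdivisions appears in \cite{JR}.

We work with planar cross-sections. A {\em covering motion} of a family $\V$ of subsets of $\R^2$ assigns to each $V\in\V$ a vector field $w_V(x)=s_V+\kappa_Vx$, with $s_V\in\B$ and $\kappa_V\in[-1,1]$, in such a way that the sets
\[
V(t):=\big\{x+tw_V(x)\,\big|\;x\in V\big\},\quad V\in\V,
\]
cover $\R^2$ for every $t\in(0,1/2]$. The next lemma says that two sets which barely overlap, away from all the other sets, cannot move apart quickly.

\begin{Lemma}\label{contact} {\bf (velocities at an isolated contact).} Let $\{w_V\}$ be a covering motion of $\V$. Let $p\in\B$, $\|u\|=1$, and $\eta,\delta\in(0,1]$. Suppose that no member of $\V$ other than $V^-$ and $V^+$ meets $p+\delta\B$, and that
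\[
V^-\subset\big\{x\,\big|\;\la x-p,u\ra\le\eta\big\},\qquad V^+\subset\big\{x\,\big|\;\la x-p,u\ra\ge-\eta\big\}.
\]
Then $\gamma:=\la w_{V^+}(p)-w_{V^-}(p),u\ra\le24\eta/\delta$.
\end{Lemma}
{\bf Proof.} Put $t:=\delta/8$ and $\bar w:=(w_{V^+}(p)+w_{V^-}(p))/2$. There are $V\in\V$ and $x\in V$ with $p+t\bar w=x+tw_V(x)$, that is,
\[
(1+t\kappa_V)(x-p)=t\big(\bar w-w_V(p)\big).
\]
All the velocities at $p$ have norm at most $2$, and $1/2\le1+t\kappa_V\le3/2$. Hence $\|x-p\|\le8t=\delta$, so $V$ is $V^-$ or $V^+$. In either case, taking the inner product with $u$ gives $t\gamma/2\le3\eta/2$. \h

\begin{Theorem}\label{ray} {\bf (nonextremal cones with a single common ray).} There is a countable system of closed reverse convex cones in $\R^3$ that satisfies \eqref{sum}, has a ray as its intersection, and is not extremal.
\end{Theorem}
{\bf Proof.} Identify $\R^2$ with the complex plane, and for $k\ge0$ put
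\[
\omega:=e^{2\pi\sqrt{-1}/3},\quad\zeta:=\omega/2,\quad u_k:=\omega^k,\quad r_k:=2^{-k},\quad q_k:=r_ku_k=\zeta^k.
\]
We split the argument into five steps. The constants implicit in $O(\cdot)$ do not depend on the indices.

\smallskip
{\bf Step 1: reduction to the plane.} It suffices to find a countable family $\V$ of open convex sets with union $\R^2\setminus\{0\}$ that has no covering motion and consists of the three half-planes
\begin{equation}\label{half}
\big\{x\,\big|\;\la x,u_j\ra>r_j\big\},\quad j=0,1,2,
\end{equation}
together with bounded sets of finite total area.

Indeed, for the half-planes put $U_V:=\{(x,h)\in\R^2\times\R\,|\;\la x,u_j\ra>r_jh\}$. For the other members put $U_V:=\{(hx,h)\,|\;x\in V,\;h>0\}$. These are open convex cones. The first three cover all nonzero points with $h\le0$, so the union of all of them is the complement of the ray $\{0\}\times[0,\infty)$. Their complements satisfy \eqref{sum}.

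If these complements were extremal, there would be vectors $a_V=(-s_V,\kappa_V)$ of norm at most one such that the sets $U_V-a_V$ cover $\R^3$. For $0<t\le1/2$, the inclusion $(x/t,1/t)+a_V\in U_V$ means that $(x-ts_V)/(1+t\kappa_V)\in V$, that is, $x\in V(t)$. So we would obtain a covering motion.

\smallskip
{\bf Step 2: walls, hubs, and rods.} Consider the triangles and trapezoids
\[
\Delta_k:=\big\{x\,\big|\;\la x,u_j\ra\le r_j,\;j=k,k+1,k+2\big\},\qquad
P_k:=\big\{x\in\Delta_k\,\big|\;\la x,u_k\ra\ge r_k/8\big\}.
\]
We have $\Delta_k=P_k\cup\Delta_{k+1}\subset2r_k\B$. Hence the trapezoids and the half-planes \eqref{half} cover $\R^2\setminus\{0\}$. For $k\ge3$ the point $q_k$ lies in the relative interior of a side of $P_k$, on the boundary of $P_{k-3}$, and in no other trapezoid.

Call the segments $[q_j,q_k]$ with $3\le j<k\le j+2$ {\em bars}. A bar joins two of the three rays generated by $u_0,u_1,u_2$ and meets these rays only at its endpoints. So it contains no further point $q_l$, and its line misses the origin. Multiplication by $\zeta$ shifts all indices by one. It follows that there is $c\in(0,1/8]$ with two properties:
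\begin{itemize}
\item the distance from $q_l$ to any bar $[q_j,q_k]$ or trapezoid $P_j$ not containing it is at least $c\max\{r_j,r_l\}$;
\item the line through a bar $[q_j,q_k]$ has distance at least $cr_j$ from the origin.
\end{itemize}

Fix a small $\ve\in(0,c/6)$ and put $\ve_k:=\ve r_k^3$. Define the {\em walls} and the {\em hubs} by
\[
W_k:=\big\{x\in P_k\,\big|\;\dist(x;\bd P_k)\ge\ve_k\big\}\;\;(k\ge0),\qquad H_k:=q_k+\ve_k\B\;\;(k\ge3).
\]
The wall $W_k$ touches $H_k$ at $q_k-\ve_ku_k$. For each bar $[q_j,q_k]$ there are two unit vectors $u$ with $\la q_k-q_j,u\ra=3\ve_j+\ve_k$. They differ by $O(\ve_j/r_j)$ from the two opposite unit normals to the bar. Each of them defines a {\em rod}
\begin{equation}\label{rod}
R:=\big[q_j+2\ve_ju,\;q_k-(\ve_j+\ve_k)u\big]+\ve_j\B.
\end{equation}
This rod lies within distance $3\ve_j$ of the bar. It is contained in a strip of width $2\ve_j$ with normal $u$ that separates $H_j$ from $H_k$, and it touches these hubs at $q_j+\ve_ju$ and $q_k-\ve_ku$.

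If $\ve$ is small enough, the discs $q_k+2\ve_k\B$, $k\ge3$, are pairwise disjoint and miss the half-planes \eqref{half}. Moreover, $H_k$ meets no wall or rod except $W_k$ and the at most eight rods of the bars ending at $q_k$. For $W_{k-3}$ this follows from $\ve_{k-3}>\ve_k$, and for the other sets from the choice of $c$. Each wall or rod that meets $H_k$ does so at exactly one point, which we call a {\em contact}. It lies beyond the tangent line to $H_k$ at that point and contains the mirror image of $H_k$ in this line.

For small $\ve$ the contacts on $H_k$ are distinct. To see this, divide by $q_k$. The bars ending at $q_k$ then have directions among $\zeta^m-1$ for $m=1,-2,2,-1$, with slopes
\[
-\sqrt3/5,\qquad-2\sqrt3/3,\qquad\sqrt3/9,\qquad\sqrt3/2.
\]
These slopes are finite and distinct. So the corresponding eight unit normals differ from each other and from the direction $-1$ of the contact with the wall.

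\smallskip
{\bf Step 3: completing the family.} The walls and rods are compact and form a locally finite family in $\R^2\setminus\{0\}$. For a contact $p\in H_k$, let $Q_p$ be the closed square with center $p$ and side $2\delta_k$ that has a side parallel to the tangent line at $p$. Choose $\delta_k\in(0,\ve_k^2]$ so small that each such $Q_p$ meets only one wall or rod, namely the one containing $p$.

Let $H_k'$ be the open disc with center $q_k$ and radius $\ve_k+\eta_k$, where $\eta_k:=2\delta_k^2/\ve_k\le\ve_k$. Then $Q_p$ is covered by $H_k'$ and the interior of that wall or rod. Indeed, take orthonormal coordinates with $p=(0,0)$ and $q_k=(0,-\ve_k)$. A point $(\alpha,\beta)\in Q_p$ outside the interior of the mirror image of $H_k$ satisfies $2\ve_k\beta\le\alpha^2+\beta^2\le2\delta_k^2$. Therefore
\[
\alpha^2+(\beta+\ve_k)^2\le\ve_k^2+4\delta_k^2<(\ve_k+\eta_k)^2.
\]

Next, for every $k\ge0$ and every side of $P_k$, consider the open $2\ve_k$-neighborhood $S$ of this side. It lies in the annulus $r_k/16\le\|x\|\le3r_k$, so the number of squares $Q_p$ that it meets is bounded independently of $k$. The complement of a closed square is a union of four open half-planes. Hence $S\setminus\bigcup_pQ_p$ is a union of a bounded number of open convex sets, which we call {\em patches}.

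Let $\V$ consist of the half-planes \eqref{half}, the interiors of the walls and rods, the discs $H_k'$, and the patches. Each $P_k$ is covered by the interior of $W_k$ and the four sets $S$, and each $S$ is covered by patches and squares. So $\V$ covers $\R^2\setminus\{0\}$.

Call $H_k'$, the interiors of the rods of the bars $[q_k,q_{k+1}]$ and $[q_k,q_{k+2}]$, and the patches arising from $P_k$ the {\em thin sets of level $k$}. Their number is bounded independently of $k$. Each of them lies in $3r_k\B$ and in a strip
\begin{equation}\label{strip}
\big\{x\,\big|\;d-3\ve_k\le\la x,e\ra\le d+3\ve_k\big\}\;\mbox{ with }\;\|e\|=1,\;\;d\ge cr_k\ge6\ve_k.
\end{equation}
Thus no member of $\V$ contains the origin, and the bounded members have finite total area.

\smallskip
{\bf Step 4: rigidity of the hubs.} Suppose that $\V$ has a covering motion. We write $w_R$ and $w_{W_k}$ for the fields assigned to the interiors of rods and walls, and put $v_k:=w_{H_k'}(q_k)$. Lemma~\ref{contact} applies at each contact $p\in H_k$ and gives the bound $24\eta_k/\delta_k\le48\ve_k$. Also $\|w_{H_k'}(p)-v_k\|\le\ve_k$.

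For the rod \eqref{rod}, with contacts $p\in H_j$ and $p'\in H_k$, we obtain
\[
\la w_R(p)-v_j,u\ra\le49\ve_j,\qquad\la v_k-w_R(p'),u\ra\le49\ve_k.
\]
Moreover, $\la w_R(p')-w_R(p),u\ra=\kappa_R\la p'-p,u\ra\le2\ve_j$. Adding these three inequalities yields $\la v_k-v_j,u\ra\le100\ve_j$.

Use this for both rods of the bar, and recall that the vectors $v_k$ are bounded. It follows that the component of $v_k-v_j$ normal to the bar is $O(\ve_j/r_j)=O(r_j^2)$. In complex notation,
\begin{equation}\label{im}
{\rm Im}\,\frac{v_k-v_j}{q_k-q_j}=O(r_j)\;\mbox{ for }\;3\le j<k\le j+2.
\end{equation}
Put $m_k:=(v_{k+1}-v_k)/(q_{k+1}-q_k)$. Since $q_k=\zeta^k$, we have
\[
\frac{v_{k+2}-v_k}{q_{k+2}-q_k}=m_k+\frac{\zeta}{1+\zeta}\,(m_{k+1}-m_k).
\]
By \eqref{im}, both $m_{k+1}-m_k$ and its product with the nonreal number $\zeta/(1+\zeta)$ have imaginary part $O(r_k)$. Hence $m_{k+1}-m_k=O(r_k)$, and the sequence $\{m_k\}$ is bounded. Consequently $v_{k+1}-v_k=O(r_k)$, so there is $v\in\R^2$ with
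\begin{equation}\label{lim}
v_k=v+O(r_k).
\end{equation}

\smallskip
{\bf Step 5: an uncovered point.} We show that for some $t\in(0,1/2]$ the point $tv$ lies in no set $V(t)$. Note that
\begin{equation}\label{hit}
tv\in V(t)\;\Longleftrightarrow\;\frac{t}{1+t\kappa_V}\,(v-s_V)\in V.
\end{equation}
The half-planes \eqref{half} and the walls $W_0,W_1,W_2$ are at positive distance from the origin. For these sets the inclusions in \eqref{hit} fail when $t$ is small.

For $k\ge3$, apply Lemma~\ref{contact} at the contact $p$ of $W_k$ and $H_k$, with $u=u_k$ and $V^+=H_k'$. This gives $\la v_k-w_{W_k}(p),u_k\ra\le49\ve_k$. By \eqref{lim} and $\|p\|\le r_k$, there is $M>0$ independent of $k$ such that $\la v-s_{W_k},u_k\ra\le Mr_k$. Since $\la x,u_k\ra\ge r_k/8$ on $W_k$, the inclusions in \eqref{hit} fail for all these walls when $t<1/(16M)$.

Thus there is $t_0\in(0,1/2]$ such that for $t\in(0,t_0)$ only thin sets can cover $tv$. Let $V$ be a thin set of level $k$. By \eqref{strip} and \eqref{hit}, the inclusion $tv\in V(t)$ confines $\log[t/(1+t\kappa_V)]$ to a fixed interval of length
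\[
\log\frac{d+3\ve_k}{d-3\ve_k}=O(r_k^2).
\]
The derivative of $\log[t/(1+t\kappa_V)]$ with respect to $\log t$ is $1/(1+t\kappa_V)\ge2/3$. So the set of such $t$ has measure $O(r_k^2)$ with respect to $dt/t$. There are boundedly many thin sets of each level, and hence all these sets of times together have finite measure. But $(0,t_0)$ has infinite measure. Therefore $\V$ has no covering motion, and the theorem follows from Step~1. \h

Multiplying the cones of Theorem~\ref{ray} by $\R^{n-3}$ gives a nonextremal reverse convex system with $|\Lm|=0$ in every dimension $n\ge3$. So the plane is the largest dimension in which a null intersection forces extremality for all reverse convex cones. We do not know whether the criterion $|\Lm\setminus Z|=0$ remains sufficient for complements of circular cones when $n\ge3$ and $Z\ne\emp$.

\end{document}
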